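\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\acsp}{\#\mathrm{ACSP}}
\newcommand{\slogcfl}{\#\mathrm{LOGCFL}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\var}{\mathit{var}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf Algebraic Complexity Classification of Counting Acyclic Constraint Satisfaction Problems over Arbitrary Sets of Boolean Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We classify the complex-weighted Boolean counting acyclic constraint satisfaction problems with free unary constraints in Valiant's nonuniform algebraic model. The constraint set may be infinite, and no closure property is assumed. The classification uses a combinatorial quantity, the bundle number, which depends only on the supports of the constraints and their encoding lengths. If some constraint is not of product type and the bundle number grows polynomially, then the problem is VP-complete under reductions that take linear combinations of instances. In all other cases, it has arithmetic formulas of size $n^{o(\log n)}$ for infinitely many sizes $n$. The criterion is therefore exact if some family in VP needs formulas of size $n^{\Omega(\log n)}$. For constraints given by truth tables, polynomial growth of the bundle number means that the supports grow exponentially with the arity. For constraints given by lists of tuples, support sizes do not determine the bundle number. We construct two constraint sets with identical arities and support sizes, neither of product type, such that one is VP-complete and the other has formulas of size $n^{O(\log n/\log\log n)}$.

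\medskip
\noindent{\bf Key words:} \#ACSP, acyclic hypergraph, \#LOGCFL, VP, arithmetic formula, complexity classification, bundle number
\end{abstract}

\section{Background and an Overview of the Results}

We first recall what is known about counting on acyclic instances. We then state the main theorems and fix the model in which they hold.

\subsection{Counting CSPs on Acyclic Instances}

A \emph{counting constraint satisfaction problem} (\#CSP) asks for the sum, over all assignments, of a product of constraint values. Cai, Lu, and Xia \cite{CLX14} classified the complex-weighted Boolean \#CSPs, and Cai and Chen \cite{CC17} treated all finite domains. When the set $\UU$ of all unary constraints is free, the tractable Boolean constraint sets are the subsets of $\ED$. This is the class of products of unary constraints, binary equalities, and binary disequalities, also called constraints of \emph{product type}. Briquel and Koiran \cite{BK09} proved a dichotomy for the polynomials defined by Boolean CSPs.

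Acyclic instances are always tractable, so their classification takes place inside polynomial time. Gottlob, Leone, and Scarcello \cite{GLS01} proved that the acyclic decision problem is LOGCFL-complete. The corresponding counting class is $\slogcfl=\#\mathrm{SAC}^1$ \cite{Vin91,NR95}, and its nonuniform algebraic counterpart is Valiant's class $\VP$ \cite{Val79,VSBR83}. Mengel \cite{Men11} characterized $\VP$ and smaller classes by tree-like CSPs, and Durand and Mengel \cite{DM14} constructed polynomial-size circuits for weighted acyclic queries. Related results classify by the shape of the instance. They concern satisfiability at logarithmic treewidth \cite{ACLPT14}, conjunctive queries \cite{CM13}, and homomorphism polynomials \cite{DPS26}.

Yamakami \cite{Yam24} asked for a classification by the constraint set $\FF$ instead. For which $\FF$ does the acyclic problem $\acsp(\FF,\UU)$ have the full power of $\slogcfl$? The answer proposed there, with the disequality $XOR$ also free, is every $\FF\not\subseteq\ED$. Its hardness argument passes through a set of three constraints of arity at most two. Acyclic instances over that set are forests, and they can be evaluated in logarithmic space \cite{EJT10}. The argument would therefore put $\slogcfl$ in logarithmic space, and we use none of its hardness statements. The question itself remains, and it is mainly a question about infinite sets $\FF$.

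\subsection{Main Results}

Every $f\in\FF$ has a \emph{size} $|f|$, of which we require only that it be at least the arity $k\ge1$ and at least the cardinality of the support $\supp(f)$. The two usual choices are the \emph{table size} $2^k$ and the \emph{list size} $k\cdot\max\{1,|\supp(f)|\}$.

Consider constraints $C_1,\dots,C_\ell$ over $\FF$ such that the constraints containing any one variable are consecutive. Join a satisfying tuple of $C_j$ to a satisfying tuple of $C_{j+1}$ when they agree on their shared variables. An \emph{$m$-bundle} consists of $m$ solutions that lie in one connected component of this graph and are pairwise different on each set of shared variables. The \emph{bundle number} $\beta_\FF(n)$ is the largest such $m$ that is possible with total size at most $n$ (see Section~\ref{sec:bundles}). We call $\FF$ \emph{wide} if $\beta_\FF(n)\ge n^{\delta}$ for some $\delta>0$ and all large $n$.

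Let $\Phi_\FF(n)$ be the largest arithmetic formula size of an instance of $\acsp(\FF,\UU)$ of size at most $n$, viewed as a polynomial in its unary weights. Every family $(P_k)$ in $\VP$ has formulas of size $k^{O(\log k)}$ \cite{Hya79}. The following hypothesis says that this bound is optimal.
\begin{quote}
{\bf (H)} Some family $(P_k)$ in $\VP$ requires formulas of size $k^{\delta\log k}$ for some $\delta>0$ and all large $k$.
\end{quote}

\begin{theorem}\label{thm:main}
Let $\FF$ be any set of complex-valued Boolean constraints.
\begin{enumerate}
\item[(1)] If $\FF\subseteq\ED$, then $\Phi_\FF(n)=n^{O(1)}$.
\item[(2)] If $\FF\not\subseteq\ED$ and $\FF$ is wide, then $\acsp(\FF,\UU)$ is $\VP$-complete in the sense of Section~\ref{sec:model}.
\item[(3)] If $\FF$ is not wide, then $\Phi_\FF(n)=n^{o(\log n)}$ along an infinite sequence of $n$.
\end{enumerate}
Consequently, if (H) holds, then $\acsp(\FF,\UU)$ is $\VP$-complete if and only if $\FF\not\subseteq\ED$ and $\FF$ is wide.
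\end{theorem}

Statements (1)--(3) are unconditional. The two requirements in (2) may be met by unrelated constraints, and the nonzero values of the constraints in a bundle do not matter. Free use of $XOR$ changes neither requirement.

Constraints are written as truth tables in \cite{Yam24}. For that encoding, wideness can be read off from the support sizes.

\begin{theorem}\label{thm:table}
With table sizes, $\FF$ is wide if and only if there is $\delta>0$ such that, for all large $k$, some $f\in\FF$ of arity at most $k$ satisfies $|\supp(f)|\ge2^{\delta k}$.
\end{theorem}

Lists of tuples are the customary encoding in database theory. For them, no criterion in terms of support sizes exists.

\begin{theorem}\label{thm:list}
There are two sets of $\{0,1\}$-valued constraints, $\FF_1$ and $\FF_2$, with the following properties under list sizes. Each consists of $OR_2\notin\ED$ and, for every $k\ge8$, one constraint whose arity and support size both equal $2^{k^2}$. The problem $\acsp(\FF_1,\UU)$ is $\VP$-complete, whereas $\Phi_{\FF_2}(n)=n^{O(\log n/\log\log n)}$ for all large $n$.
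\end{theorem}

Two tools lead to Theorem~\ref{thm:main}. Proposition~\ref{prop:program} shows that one constraint outside $\ED$ lets us prescribe, up to an infinitesimal error, the weights of fewer than half of the tuples of \emph{any} constraint with at least five tuples, while suppressing all its other tuples. Proposition~\ref{prop:upper} shows that, when bundles are small, a join tree can be cut in many places at once at only polynomial cost.

\subsection{Complex Numbers and Reductions}\label{sec:model}

An arbitrary set $\FF$ need not be computable, and neither need its values. We therefore work with arithmetic circuits and formulas over $\CC$ \cite{Bur00}. The size of a formula is its number of leaves. The class $\VP$ consists of the families of polynomials whose degree and circuit size are polynomially bounded.

Each of the two values of a free unary constraint may be a complex number or an indeterminate. The value $\cnt(I)$ of an instance $I$ is then a polynomial. A polynomial is \emph{expressible at size $s$} if it is a linear combination of at most $s$ polynomials $\cnt(I)$, where each $I$ is an instance of $\acsp(\FF,\UU)$ of size at most $s$. Dynamic programming gives polynomial-size circuits for all acyclic instances \cite{DM14}. We thus call $\acsp(\FF,\UU)$ \emph{$\VP$-complete} if every family in $\VP$ is expressible at polynomial size.

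Every function in $\slogcfl$ is the restriction of a $\VP$ family to Boolean inputs. Hence $\VP$-completeness implies $\slogcfl$-hardness under the same nonuniform reductions. We make no claim about uniform logspace reductions.

\section{Preparation: Instances and Bundles}

This section fixes the notation and proves two elementary facts about bundles.

\subsection{Acyclic Instances and Their State Graphs}

A \emph{constraint} $C$ over $\FF$ applies some $f\in\FF$ to a tuple of Boolean variables, with repetitions allowed. We write $\var(C)$ for its set of variables, $f_C$ for the induced function of these variables, and $|C|=|f|$. A \emph{state} of $C$ is an assignment to $\var(C)$ at which $f_C$ is nonzero. The set of states is denoted by $R_C$. A free unary constraint with values $a$ at $0$ and $b$ at $1$ is written $[a,b]$ and has size $1$.

An instance $I$ is a finite list of constraints. Its size is the sum of their sizes, and $\cnt(I)=\sum_\sigma\prod_C f_C(\sigma|_{\var(C)})$. It is \emph{acyclic} if it has a \emph{join tree}, that is, a tree on its constraints in which the constraints containing any given variable form a subtree \cite{BFMY83}.

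Fix an instance of size at most $n$ that uses only constraints over $\FF$, together with a join tree. Subdivide each edge $CC'$ by a \emph{separator node}, and call the resulting tree $T$. The states of this separator are those assignments to $\var(C)\cap\var(C')$ that extend both to a state of $C$ and to a state of $C'$. The \emph{state graph} $G$ has one vertex for each state of each node of $T$. A state of a constraint is adjacent to its restrictions at the neighboring separators. After rooting $T$, each separator has no more states than the constraint below it. Thus $T$ and $G$ have at most $2n$ vertices each.

For a subtree $Q$ of $T$, let $G[Q]$ be the subgraph induced by the states of its nodes. A \emph{section} over $Q$ selects one state at each node of $Q$, with adjacent states at adjacent nodes. The sections over $T$ correspond to the assignments of nonzero weight.

\subsection{Bundles}\label{sec:bundles}

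Suppose that $T$ is a path. An \emph{$m$-bundle} is a family of $m$ pairwise vertex-disjoint sections over $T$ that lie in one component of $G$. Its size is the size of the instance. The number $\beta_\FF(n)$ is the largest $m$ for which there is an $m$-bundle of size at most $n$, or $1$ if there is none. Although it is defined by paths, it controls all join trees.

\begin{lemma}\label{lem:unfold}
For an instance of size at most $n$ and any subtree $Q$ of $T$, no component of $G[Q]$ contains more than $\beta_\FF(2n^2)$ pairwise disjoint sections over $Q$.
\end{lemma}

\begin{proof}
Suppose that a component contains $m\ge2$ disjoint sections. Walk around a spanning tree of this component, beginning and ending at a state of a constraint. The walk projects to a walk in $Q$ with at most $2n$ visits to constraints. Take a fresh copy of the constraint for each visit, and let consecutive copies share exactly the variables of the separator crossed between them. This gives a path-shaped instance of size at most $2n^2$. The given sections lift to $m$ disjoint sections of it. The walk lifts to a connected subgraph that meets each of them, so they form a bundle.
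\end{proof}

A set of coordinates \emph{separates} a set of tuples if the tuples have pairwise different restrictions to it.

\begin{lemma}\label{lem:copies}
Let $f\in\FF$ and $A\subseteq\supp(f)$, and let each of $S_1,\dots,S_\ell$ separate $A$. Join two tuples of $\supp(f)$ if they agree on some $S_j$. If $A$ lies in one component of this graph, then there is an $|A|$-bundle of size $(\ell+1)|f|$.
\end{lemma}

\begin{proof}
Take $\ell+1$ copies of $f$, and let copies $j$ and $j+1$ share the coordinates in $S_j$. Repeating one tuple of $\supp(f)$ in every copy gives a section. Two such sections meet exactly when their tuples agree on some $S_j$.
\end{proof}

For example, let $ONE_N$ be the indicator function of the unit vectors $e_1,\dots,e_N$. Take $A=\{e_1,\dots,e_{N-1}\}$, and for $i<N$ let $S_i$ consist of all coordinates except $i$ and $N$. Then $S_i$ separates $A$, and $e_i$ agrees with $e_N$ on $S_i$. We obtain an $(N-1)$-bundle of list size $N^3$.

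\section{Prescribing Weights by Acyclic Gadgets}

Throughout this section, $\FF\not\subseteq\ED$, and implied constants may depend on $\FF$. Our aim is to control the individual states of a constraint without destroying acyclicity.

\subsection{Attachable Functions}

We use a guarded variant of the AT-constructibility of \cite{Yam24}. Let $\eps$ be a formal parameter, which will later be removed by interpolation, as in \cite{Bin80}. \emph{Attachable} functions and their \emph{costs} are defined inductively.
\begin{enumerate}
\item[(A1)] A unary function is attachable at cost $1$ if each of its values is an indeterminate or has the form $a\eps^{-1}+b+c\eps$ with $a,b,c\in\CC$.
\item[(A2)] A product of attachable functions is attachable, at the sum of their costs.
\item[(A3)] Let $C$ be a constraint over $\FF$, let $\varphi$ be an attachable function of variables in $\var(C)$, and let $S\subseteq\var(C)$. The function of $S$ obtained by summing $f_C\varphi$ over the other variables of $C$ is attachable. Its cost is $|C|$ plus the cost of $\varphi$.
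\end{enumerate}
Scalar factors are supplied by unary functions $[a,a]$, and variables may be renamed injectively.

Give every summed variable a fresh name. By induction, a function of type (A1) or (A3) is then represented by an instance with a join tree whose root contains all the free variables. Indeed, in (A3) we hang the trees of the factors of $\varphi$ from $C$. In particular, (A3) with $S=\varnothing$ produces $\cnt(I)$ for an acyclic instance $I$ whose size is the cost.

We repeatedly use the following observation. Suppose that we put constant unary weights on some variables of a function and sum these variables out. For \emph{generic} weights, the support of the result is the projection of the original support, since only the zeros of finitely many nonzero polynomials must be avoided.

\subsection{The Binary Case}

The first lemma is a form of the familiar arity reduction for constraints outside $\ED$ (cf.\ \cite{CLX14}).

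\begin{lemma}\label{lem:g0}
Some attachable function $g_0:\{0,1\}^2\to\CC$ is nonsingular as a matrix and has at most one zero.
\end{lemma}

\begin{proof}
Take $f\in\FF\setminus\ED$. Sum out every variable that, on $\supp(f)$, is constant, equal to an earlier variable, or opposite to an earlier variable. Call the result $f'$. Since $f$ is the product of $f'$ and a member of $\ED$, we have $f'\notin\ED$. Any two variables of $f'$ take at least three patterns on its support. Hence summing out all the other variables with generic weights gives an attachable binary function with at most one zero.

Suppose that all these functions are singular. Then $P=\sum_x f'(x)\prod_i\lambda_i^{x_i}$ satisfies $P\,\partial_i\partial_jP=\partial_iP\,\partial_jP$ for all $i\ne j$. Thus $\partial_iP/P$ depends only on $\lambda_i$, and $P$ is a product of univariate polynomials. This makes $f'$ a product of unary functions, a contradiction.
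\end{proof}

\begin{lemma}\label{lem:alpha}
Let $C$ be a constraint with $|R_C|\ge5$ whose states take all four patterns on two variables $x,y$. Then, for all but finitely many $\alpha\in\CC$, the function $\alpha^{xy}$ is attachable at cost $O(|C|)$.
\end{lemma}

\begin{proof}
Some two states agree on $x,y$ and differ on a third variable $z$. Sum out the remaining variables of $C$ with generic weights to obtain $h(x,y,z)$. All four vectors $h(a,b,\cdot)$ are nonzero, and one of them has no zero entry. Let $\rho_{ab}$ be the line spanned by $h(a,b,\cdot)$. By (A3), the function
\[
p_t(x,y)=h(x,y,0)+t\,h(x,y,1)
\]
is attachable for every $t\in\CC$. This stays true if $h$ is first multiplied by an attachable function of $x,y,z$.

When $p_t$ has no zero, unary factors turn it into $\alpha(t)^{xy}$, where
\[
\alpha(t)=\frac{p_t(0,0)\,p_t(1,1)}{p_t(0,1)\,p_t(1,0)}.
\]
It suffices to make this rational function nonconstant. By unique factorization, it is nonconstant whenever the multisets $\{\rho_{00},\rho_{11}\}$ and $\{\rho_{01},\rho_{10}\}$ differ.

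Suppose that they coincide. Then $\rho_{ab}$ depends on only one index, say $a$. Thus $h(x,y,z)=w(x,y)g(x,z)$, where $w$ has no zero and $g(x,z)=h(x,0,z)$ is attachable with at most one zero. If $g$ is nonsingular, multiply $h$ by $g(y,z)$. Otherwise $g(x,z)=u(x)v(z)$ with $u$ and $v$ nowhere zero, and we multiply $h$ by $g_0(x,z)g_0(y,z)/v(z)$. In both cases the new function is
\[
w'(x,y)\,g'(x,z)\,g'(y,z),
\]
where $w'$ has no zero and $g'$ is nonsingular with a nowhere-zero row $a$. Its four vectors are nonzero. For $b\ne a$, they satisfy $\rho_{aa}\ne\rho_{ab}=\rho_{ba}$, so the two multisets now differ.
\end{proof}

\subsection{The General Case}

The \emph{order} of a nonzero Laurent polynomial in $\eps$ is its least exponent, and its \emph{initial coefficient} is the coefficient at that exponent. We write $O(\eps)$ for a polynomial in $\eps$ without constant term. A \emph{cell} of $R_C$ is the set of all states with prescribed values on some set of variables.

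\begin{lemma}\label{lem:cell}
Let $|R_C|\ge5$, and let $E$ be a cell with at least two states. There are attachable functions $P_E^+$ and $P_E^-$ on $\var(C)$, of cost $|C|^{O(1)}$ and with values in $\CC[\eps,\eps^{-1}]$, such that $P_E^\pm$ has order $\pm1$ at each state in $E$ and order $0$ at every other state.
\end{lemma}

\begin{proof}
Let $E$ be defined by the pattern $s_0$ on $S\subseteq\var(C)$, and let $z$ be a variable that is not constant on $E$. Sum out the variables outside $S\cup\{z\}$ from $f_C$ with generic weights. For a pattern $s$ in the projection of $R_C$ to $S$, let $A_s$ and $B_s$ be the resulting values at $z=0$ and $z=1$. They are not both zero. Call $s$ \emph{mixed} if both are nonzero. In particular, $s_0$ is mixed.

Let $d(s)$ be the Hamming distance from $s$ to $s_0$, and put
\[
P_E^+(s)=A_s-(1+\eps)\frac{A_{s_0}}{B_{s_0}}\,\alpha^{d(s)}B_s
\]
for a constant $\alpha\ne0$. This equals $-\eps A_{s_0}$ at $s_0$, and it has order $0$ at every pattern that is not mixed.

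If $s_0$ is the only mixed pattern, take $\alpha=1$. Then only a unary weight on $z$ is needed before applying (A3). Otherwise, two mixed patterns differ on some $x\in S$, so the states take all four patterns on $x,z$ and Lemma~\ref{lem:alpha} applies. The factor $\alpha^{d(s)z}$ is a product of a unary function of $z$ and functions $\alpha^{\pm xz}$ with $x\in S$. It is therefore attachable for all but finitely many $\alpha$. After excluding finitely many further values, $P_E^+$ has order $0$ at all mixed patterns other than $s_0$.

For $P_E^-$, begin with the attachable function
\[
\eps\,(A_s+\eps^{-1}B_s)(\eps^{-1}A_s+B_s).
\]
It has order $-1$ at mixed patterns and order $0$ at the others. Multiply it by $P_{E'}^+$ for the cell $E'$ of each mixed pattern other than $s_0$.
\end{proof}

\begin{proposition}\label{prop:program}
Let $C$ be any constraint over $\FF$ with $|R_C|\ge5$. Let $\tau:R_C\to\CC$ be nonzero at fewer than $|R_C|/2$ states. Then some attachable function $\varphi$ on $\var(C)$, of cost $|C|^{O(1)}$, satisfies $\varphi(r)=\tau(r)+O(\eps)$ for all $r\in R_C$.
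\end{proposition}

\begin{proof}
Write $R=R_C$ and $A=\supp(\tau)$. Regard the two-element cells as the edges of a graph on $R$. This graph is connected. Indeed, if the smallest cell containing two states contains a third one, then the third is strictly closer to both in Hamming distance, and we can use induction.

Choose a spanning tree and a proper coloring $\chi:R\to\{+1,-1\}$ of that tree. Every $v\in\mathbb{Z}^R$ with $\sum_r\chi(r)v(r)=0$ is an integer combination of the indicator vectors of the tree edges, as one sees by removing leaves. The coefficients have absolute value at most $\sum_r|v(r)|$. By Lemma~\ref{lem:cell}, such a $v$ is the vector of orders of an attachable function. Scalar powers of $\eps$ also let us add any constant integer vector.

We first obtain a vector of orders that is zero on $A$ and positive elsewhere. Let $n_+$ and $n_-$ be the numbers of states of the two colors outside $A$. If both are positive, assign $n_-$ to these states of color $+1$ and $n_+$ to these states of color $-1$. Otherwise one color class is contained in $A$, and so $D=\sum_r\chi(r)\ne0$. In this case, assign $|D|$ to all states outside $A$. The signed sum is then a multiple of $D$, and subtracting a constant integer vector makes it zero. All the integers involved are polynomially bounded in $|R|$.

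It remains to correct the initial coefficients. For each tree edge $E$, multiply by $P_E^+(c_E\eps)P_E^-(\eps)$, where $c_E\in\CC\setminus\{0\}$. This changes no order. It multiplies the initial coefficient at $r$ by a nonzero number independent of $c_E$, and also by $c_E$ if $r\in E$. Root the tree at a state outside $A$, and choose the numbers $c_E$ from the leaves upward. The edge above a state $r\in A$ is used to make its initial coefficient equal to $\tau(r)$.
\end{proof}

\section{Computational Complexity of $\acsp(\FF,\UU)$}

We prove a lower bound and an upper bound in terms of the bundle number. The three main theorems are then derived from them.

\subsection{Large Bundles Simulate Circuits}

The circuits in the next proposition have binary product gates and gates that compute arbitrary linear combinations of other gates and the constant $1$. Their \emph{product depth} is the largest number of product gates on a path.

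\begin{proposition}\label{prop:lower}
Let $\FF\not\subseteq\ED$ have an $m$-bundle of size $n$, where $m\ge8$, and put $d=\lfloor m/2\rfloor-2$. Suppose that $P$ is computed by a circuit of product depth $\Delta$ with fewer than $d$ indeterminates and product gates in total. Then $P$ is expressible at size $2^\Delta n^{O(1)}$.
\end{proposition}

\begin{proof}
Let $C_1,\dots,C_\ell$ be the constraints of the bundle, and call its sections \emph{threads}. Each $C_j$ has at least $m$ states. Hence Proposition~\ref{prop:program} applies to every constant vector on $R_{C_j}$ with at most $d+1$ nonzero entries. We call a vector with at most $d+1$ nonzero entries \emph{sparse}.

A vector $\xi$ of polynomials indexed by $R_{C_j}$ is \emph{generated at $C_j$} if some attachable function on $\var(C_j)$ equals $\xi(r)+O(\eps)$ at every state $r$. Sparse constant vectors are generated, and so are entrywise products of generated vectors.

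\emph{Moves.} Let $S$ be a separator adjacent to $C_j$ and $C_{j'}$, where $j'=j$ is allowed. Suppose that a sparse vector $\xi$ is generated at $C_j$, and let $\tau$ be a sparse constant vector on $R_{C_{j'}}$. Then
\begin{equation}\label{eq:move}
\xi'(r')=\tau(r')\sum_{r:\ r|_S=r'|_S}\xi(r)
\end{equation}
is generated at $C_{j'}$. To see this, multiply $\xi$ by the constant vector that equals $1/f_{C_j}$ on $\supp(\xi)$ and vanishes elsewhere, apply (A3), and multiply by $\tau$. None of these factors has a negative power of $\eps$ at any state, so all errors remain $O(\eps)$. The function that generates $\xi$ is used once, and the cost grows by an additive term $n^{O(1)}$.

\emph{Linear maps.} Call two threads \emph{neighbors} if a path of $G$ joins them and has no internal vertex on a thread. The threads lie in one component, so this graph on threads is connected. Choose $d$ threads that induce a connected subgraph. We store a vector $(x_1,\dots,x_d)$ by placing $x_i$ on the state of the $i$th chosen thread and zero on all other states. The threads are disjoint at every separator, so (\ref{eq:move}) carries a stored vector unchanged from any constraint to an adjacent one.

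Let $i$ and $j$ be neighbors among the chosen threads. If a state of a constraint is on a thread, then so are all its adjacent states. A connecting path therefore has the form
\[
s_0,\ r_1,\ s_1,\ \dots,\ r_k,\ s_k,
\]
where the $s_a$ are separator states, $s_0$ is on thread $i$, and $s_k$ is on thread $j$. Carry the stored vector to the constraint of $r_1$. Apply (\ref{eq:move}) through the separator of $s_0$ back to the same constraint, with $\tau=1$ on the chosen threads and $\tau(r_1)=c$. This keeps the stored vector and places $cx_i$ on $r_1$.

Next, for $a=1,\dots,k-1$, move through the separator of $s_a$, with $\tau=1$ on the chosen threads and on $r_{a+1}$. Since $s_a$ is on no thread, the extra entry does not mix with the stored entries. Finally, move through the separator of $s_k$ and keep only the chosen threads. This adds $cx_i$ to $x_j$. Carry the result back to $C_1$.

Thus $O(n)$ moves perform the operation $x_j\leftarrow x_j+cx_i$, which is the basic step of the register programs of Ben-Or and Cleve \cite{BC92}. All diagonal matrices, including singular ones, are also available. Three additions and a sign change exchange two neighbors, so connectivity yields additions between all pairs. By Gaussian elimination, every $d\times d$ complex matrix can be applied to a stored vector at an additive cost $n^{O(1)}$.

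\emph{The circuit.} Choose a variable of $C_1$ on which the first two threads differ. A unary weight $[X,1]$ or $[1,X]$ on it turns the stored vector $(1,1,0,\dots,0)$ into $(X,1,0,\dots,0)$. A linear map turns this into the vector with $X$ at any chosen position and $1$ elsewhere. Entrywise products now give a stored vector $v_0$ that lists all the indeterminates and the constant $1$.

Let $v_a$ also list the values of the product gates of product depth at most $a$, with zeros in unused positions. There are constant matrices $L_a,L'_a$ for which $v_{a+1}$ is the entrywise product of $L_av_a$ and $L'_av_a$. Old entries are retained by multiplying them by the entry $1$. Each level doubles the cost and adds $n^{O(1)}$. A last linear map gives $(P,0,\dots,0)$.

Cancel $f_{C_1}$ as before and apply (A3) with $S=\varnothing$. We obtain an acyclic instance $I_\eps$ of size $s=2^\Delta n^{O(1)}$ with $\cnt(I_\eps)=P+O(\eps)$. Its degree in $\eps$ is at most $s$. Hence $P$ is the average of $\cnt(I_\omega)$ over the $(s+1)$st roots of unity $\omega$.
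\end{proof}

\subsection{Small Bundles Give Small Formulas}

The usual formula for an acyclic instance halves the join tree by fixing the state of one node. Fixing $K$ nodes at once costs $n^K$ and gains nothing. We show that small bundles reduce this cost.

\begin{proposition}\label{prop:upper}
For every $\FF$ and every $n\ge2$,
\[
\Phi_\FF(n)\le n^{O(\log n/\log(2+\kappa))},
\qquad\text{where }\ \kappa=\frac{\log n}{\log(2\beta_\FF(2n^2))}.
\]
The implied constant is absolute.
\end{proposition}

\begin{proof}
Put $M=\beta_\FF(2n^2)\le2n^2$, and fix an integer $K$ with $2\le K\le n$. Consider an instance of size at most $n$. Variables that occur only in free unary constraints contribute a factor of formula size $O(n)$. Assign each other free unary constraint to one constraint over $\FF$ that contains its variable. The constraints over $\FF$ form an acyclic instance, and we take its tree $T$ and state graph $G$.

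The \emph{local weight} of a state of $C$ is its value under $f_C$ times the unary weights assigned to $C$. Separator states have local weight $1$. A \emph{subproblem} consists of a subtree $Q$ and a set of permitted states at each of its nodes. Its \emph{value} is the sum, over all permitted sections, of the product of their local weights. We express this value through subproblems with at most $|Q|/K$ nodes. From now on, $G$ is restricted to the permitted states. The bound $M$ of Lemma~\ref{lem:unfold} survives this restriction.

\emph{Hubs.} Root $Q$. Repeatedly mark a lowest node that has more than $|Q|/K$ remaining descendants, counting itself, and remove these descendants. Fewer than $K$ nodes are marked. Close the marked set under lowest common ancestors, and call its at most $2K$ nodes \emph{hubs}. Each component of $Q$ without the hubs, called a \emph{piece}, has at most $|Q|/K$ nodes and is adjacent to at most two hubs.

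Join two hubs if the path between them contains no other hub. This defines a tree, the \emph{skeleton}. For a skeleton edge $e=uv$, let $\pi_e$ be the path from $u$ to $v$ in $Q$. For states $a$ of $u$ and $b$ of $v$, let $Z_e(a,b)$ be the total weight of the sections over the piece between $u$ and $v$ that are compatible with $a$ and $b$. If $u$ and $v$ are adjacent in $Q$, let $Z_e(a,b)$ indicate whether $a$ and $b$ are adjacent. Let $w_u(a)$ be the local weight of $a$ times the values, given $a$, of all pieces adjacent to $u$ alone. The required value is
\begin{equation}\label{eq:skeleton}
\sum_{(a_u)}\ \prod_u w_u(a_u)\prod_{e=uv}Z_e(a_u,a_v).
\end{equation}

\emph{Blocks.} Call the components of $G[\pi_e]$ the \emph{blocks} of $e$. A block $B$ contains at most $M$ disjoint sections over $\pi_e$. Direct its edges from $u$ toward $v$. By Menger's theorem, some set $X_B$ of at most $M$ states of $B$ meets all its sections over $\pi_e$. Group the terms of $Z_e$ by the first state $x\in X_B$ that they use along $\pi_e$. Once $x$ is fixed and $X_B$ is forbidden at earlier nodes, the part of the piece before $x$ is independent of the rest. Hence
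\begin{equation}\label{eq:rank}
\sum_{x\in X_B}p_x(a)\,q_x(b)=
\begin{cases}Z_e(a,b)&\text{if }a,b\in B,\\ 0&\text{otherwise,}\end{cases}
\end{equation}
where each $p_x(a)$ and $q_x(b)$ is $0$, $1$, or the value of a subproblem inside the piece. If $x$ is itself a state of $u$ or of $v$, then $p_x$ or $q_x$, respectively, is the indicator of $x$.

\begin{claim}
Take a subtree of the skeleton with $k$ edges, any $s$ states of its hubs, and arbitrary weights on these states. The corresponding sum (\ref{eq:skeleton}) is zero or has a formula with at most $s(2KM^2)^k$ leaves. Each leaf is one of the given weights multiplied by at most $k$ factors of the form $p_x(a)$ or $q_x(a)$.
\end{claim}

We prove the claim by induction on $k$. For $k=0$, the sum has $s$ terms. Let $k\ge1$. A \emph{choice} selects one of the given states at each hub so that, for every edge $e$ of the subtree, the two selected states are joined by a section over $\pi_e$. Only choices contribute to the sum, and each choice uses one block of each edge.

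Join two of the given states if they lie in a common block of one of the $k$ edges. Call the resulting components \emph{clusters}. Each choice lies in one cluster. The claimed bound is additive in $s$, so it suffices to treat a single cluster.

In this cluster, take a maximal family of choices no two of which use a common block. They extend to disjoint sections over the union of the $k$ paths $\pi_e$, and these sections lie in one component. By Lemma~\ref{lem:unfold}, the family has at most $M$ members. List the at most $kM$ blocks that they use. By maximality, every choice in the cluster uses a listed block.

Group the choices by the first listed block $B$ that they use. To exclude the earlier blocks, delete the hub states that lie in them. If $B$ belongs to $e=uv$, substitute (\ref{eq:rank}) for $Z_e$. For each $x\in X_B$, the sum now factors into two sums, one for each side of $e$, with $p_x$ and $q_x$ absorbed into the weights at $u$ and $v$. The two sides have fewer than $k$ edges each and at most $s$ states together. There are at most $kM^2\le2KM^2$ pairs $(B,x)$, and the claim follows.

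Each $w_u(a)$ is a product of a local weight, of formula size $O(n)$, and at most $2n$ values of subproblems. Thus (\ref{eq:skeleton}) has a formula with $n^{O(1)}(2KM^2)^{2K}$ leaves. Each leaf is a constant, an indeterminate, or the value of a subproblem with at most $|Q|/K$ nodes.

Take $K=\max\{2,\lfloor\sqrt\kappa\rfloor\}$. Then $(2KM^2)^{2K}=n^{O(1)}$. The recursion has depth $O(\log n/\log K)$, which gives the stated bound.
\end{proof}

\subsection{Classification of All Constraint Sets}

We now combine the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Factor all constraints into unary functions, equalities, and disequalities. Each connected component of the resulting binary instance has at most two solutions. So $\cnt(I)$ is a product of sums of at most two monomials, and it has a formula of polynomial size.

(2) Let $(P_k)\in\VP$. By the depth reduction of Valiant, Skyum, Berkowitz, and Rackoff \cite{VSBR83}, $P_k$ has a circuit of size $k^{O(1)}$ and product depth $O(\log k)$, with binary products. Since $\FF$ is wide, there is a bundle of size $k^{O(1)}$ with enough threads for Proposition~\ref{prop:lower}. Hence $P_k$ is expressible at size $k^{O(1)}$.

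(3) There is an unbounded sequence $(n_j)$ with $\beta_\FF(n_j)=n_j^{o(1)}$. Along $n=\lfloor\sqrt{n_j/2}\rfloor$, the number $\kappa$ in Proposition~\ref{prop:upper} tends to infinity.

For the last assertion, suppose that $\acsp(\FF,\UU)$ is $\VP$-complete although (1) or (3) applies. The family $(P_k)$ in (H) is expressible at size $k^c$ for some $c$ and all large $k$. For each $n$ in a sequence with $\Phi_\FF(n)=n^{o(\log n)}$, put $k=\lfloor n^{1/c}\rfloor$. Then $P_k$ has a formula of size $n(\Phi_\FF(n)+1)=k^{o(\log k)}$, which contradicts (H).
\end{proof}

\subsection{Classification under Truth Tables}

We use the Sauer--Shelah lemma \cite{Sau72,She72}: a subset of $\{0,1\}^k$ with more than $\sum_{i<d}\binom ki$ elements takes all $2^d$ patterns on some $d$ coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Every constraint in an $m$-bundle has at least $m$ states, and a constraint of table size at most $2^k$ has arity at most $k$. So wideness implies the stated condition.

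Conversely, let $f$ have arity at most $k$ and $|\supp(f)|\ge2^{\delta k}$. By the Sauer--Shelah lemma, there are disjoint coordinate sets $S_1,S_2$ of a common size $d=\Omega(k)$ such that $\supp(f)$ takes all patterns on their union. For $a,b\in\{0,1\}^d$, choose $r_{ab}\in\supp(f)$ with pattern $a$ on $S_1$ and pattern $b$ on $S_2$. Both sets separate $A=\{r_{aa}\}_a$. Moreover, $r_{ab}$ agrees with $r_{aa}$ on $S_1$ and with $r_{bb}$ on $S_2$. Lemma~\ref{lem:copies} gives $\beta_\FF(3\cdot2^k)\ge2^{\Omega(k)}$ for all large $k$, so $\FF$ is wide.
\end{proof}

\subsection{A Separation under Lists of Tuples}

Put $N_k=2^{k^2}$ and $\FF_1=\{OR_2\}\cup\{ONE_{N_k}:k\ge8\}$. The set $\FF_2$ comes from iterated substitution of random matrices, a standard construction in Ramsey theory.

View finite words over the positive integers as the nodes of a tree. A word is \emph{below} each of its prefixes, including itself. For every ordered pair $u,w$ of distinct siblings, choose an independent uniform bit $H(u,w)$. For distinct words $r,c$ of equal length, let $u,w$ be their shortest distinct prefixes of equal length, and put $A(r,c)=H(u,w)$. Put $A(r,r)=0$. We use two immediate properties.
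\begin{enumerate}
\item[(S1)] If $r,r'$ are below $w$ and $A(r,c)\ne A(r',c)$, then $c$ is below $w$.
\item[(S2)] If $c,c'$ are below $w$ and $r$ is not, then $A(r,c)=A(r,c')$.
\end{enumerate}

Let $T_k$ be the tree of words of length at most $k$ over $\{1,\dots,2^k\}$. It has $N_k$ leaves and at most $2N_k$ nodes. Restrict the rows and columns of $A$ to these leaves, and let $f_k$ be the indicator function of the set of rows. The coordinates of $f_k$ are thus indexed by leaves. Put $\FF_2=\{OR_2\}\cup\{f_k:k\ge8\}$.

\begin{lemma}\label{lem:random}
The bits $H$ can be chosen so that the following hold for every $k\ge8$, where $t=5(k^2+1)$.
\begin{enumerate}
\item[(1)] The $N_k$ rows are distinct.
\item[(2)] Let $U,W$ be disjoint sets of children of one node of $T_k$, with $|U|=3t$ and $|W|=t$. There are no leaves $(r_u)_{u\in U}$ and $(c_w)_{w\in W}$ such that each $r_u$ is not below $u$ and $A(r_u,c_w)=H(u,w)$ for all $u\in U$ and $w\in W$.
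\end{enumerate}
\end{lemma}

\begin{proof}
Rows below distinct siblings are equal with probability at most $2^{2-2^k}$, as one sees from columns below the other siblings. So (1) fails with probability at most $2^{2k^2+2-2^k}$.

Consider a violation of (2). Draw an arc from $u$ to $u'\in U$ if $r_u$ is below $u'$. This digraph has no loops and has outdegree at most one, so it is $3$-colorable. Hence there is $U'\subseteq U$ of size $t$ such that no $r_u$ with $u\in U'$ is below a member of $U'$. These rows do not depend on the $t^2$ bits $H(u,w)$ with $u\in U'$ and $w\in W$. For fixed $U'$, $W$, and leaves, the required equalities thus hold with probability $2^{-t^2}$. There are at most $(2N_k)^{4t}=2^{4t^2/5}$ such data, so (2) fails with probability at most $2^{-t^2/5}$. The sum of both bounds over $k\ge8$ is less than $1$.
\end{proof}

Fix such a choice of $H$.

\begin{lemma}\label{lem:narrow}
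With list sizes, $\beta_{\FF_2}(n)\le2^{O(\sqrt{\log n}\,\log\log n)}$.
\end{lemma}

\begin{proof}
Consider an $m$-bundle of size at most $n$ with constraints $C_1,\dots,C_\ell$. We may assume $m>3$, so $OR_2$ does not occur. Let $f_k$ be the largest function used; then $k\le\sqrt{\log n}$. Pad shorter words with the letter $1$, which does not change $A$. All states and coordinates of the constraints then become leaves of $T_k$. Put $t=5(k^2+1)$. We show that $m\le k2^k(13t)^k$, which proves the lemma.

Suppose otherwise. Call a node \emph{heavy} if at least two threads have their $C_1$-states below it. If every node had fewer than $13t$ heavy children, there would be at most $k(13t)^k$ heavy nodes. Each of them is the lowest heavy ancestor of at most $2^k$ of the $m$ states, which contradicts our supposition. So some node has a set $W_1$ of $13t$ heavy children. For each $w\in W_1$, fix a pair of threads whose $C_1$-states are below $w$. Let $W_j$ be the set of those $w\in W_1$ whose pair is below $w$ at all of $C_1,\dots,C_j$.

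For $j<\ell$ and $w\in W_j$, choose a variable $x_{j,w}$ shared by $C_j$ and $C_{j+1}$ on which the pair of $w$ differs. By (S1), it occupies a coordinate below $w$ in $C_j$. Hence every state of $C_j$ below a sibling $u$ of $w$ gives it the value $H(u,w)$. If $w\in W_{j+1}$, then the same statements hold in $C_{j+1}$.

We first note that
\begin{equation}\label{eq:step}
|W_j|\ge4t\quad\Longrightarrow\quad|W_j\setminus W_{j+1}|<3t.
\end{equation}
Otherwise, take $U\subseteq W_j\setminus W_{j+1}$ of size $3t$ and $W\subseteq W_j\setminus U$ of size $t$. For $u\in U$, one thread of its pair has a $C_{j+1}$-state $r_u$ that is not below $u$. Let $c_w$ be a coordinate occupied by $x_{j,w}$ in $C_{j+1}$. Then $A(r_u,c_w)=H(u,w)$, contrary to Lemma~\ref{lem:random}(2).

Say that $u\in W_1$ \emph{leaks before $J$} if, for some $j<J$, there are compatible states of $C_j$ and $C_{j+1}$ of which exactly one is below $u$. We next show that
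\begin{equation}\label{eq:leak}
|W_J|\ge7t\quad\Longrightarrow\quad\text{fewer than $3t$ nodes leak before $J$}.
\end{equation}
Otherwise, take a set $U$ of $3t$ leaking nodes. For $u\in U$, let $r_u$ be the state of a witnessing pair that is not below $u$. Choose a set $W$ of $t$ members of $W_J\setminus U$ that have no $r_u$ below them, and fix a leaf $c_w$ below each $w\in W$. If $u$ leaks between $C_j$ and $C_{j+1}$, then $r_u$ gives the value $H(u,w)$ to $x_{j,w}$. This variable occupies a coordinate below $w$ in both constraints. By (S2), $A(r_u,c_w)=H(u,w)$, again contrary to Lemma~\ref{lem:random}(2).

We now obtain $|W_j|>10t$ for all $j$ by induction. If $|W_j|>10t$, then (\ref{eq:step}) gives $|W_{j+1}|>7t$. Every member of $W_1\setminus W_{j+1}$ leaks before $j+1$, so (\ref{eq:leak}) gives $|W_{j+1}|>10t$.

By (\ref{eq:leak}), some $u\in W_\ell$ does not leak before $\ell$. No path of the state graph then joins a state below $u$ to a state that is not below $u$. The pair of $u$ and the pair of any other member of $W_1$ lie in different components. This contradicts the definition of a bundle.
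\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Both $ONE_{N_k}$ and $f_k$ have arity and support size $N_k$. The example after Lemma~\ref{lem:copies} gives $\beta_{\FF_1}(N_k^3)\ge N_k-1$. Since $N_{k+1}\le N_k^2$, the set $\FF_1$ is wide, and Theorem~\ref{thm:main}(2) applies. For $\FF_2$, Lemma~\ref{lem:narrow} gives $\kappa=\Omega(\sqrt{\log n}/\log\log n)$ in Proposition~\ref{prop:upper}. Therefore $\Phi_{\FF_2}(n)=n^{O(\log n/\log\log n)}$.
\end{proof}

\section{Concluding Remarks and Open Questions}

Under hypothesis (H), a Boolean \#ACSP with free unary constraints is $\VP$-complete exactly when its constraint set is wide and is not contained in $\ED$. We close with questions that the proofs leave open.

\begin{enumerate}
\item Is there a uniform version of Proposition~\ref{prop:upper}? For rational weights, does $\beta_\FF(n)=n^{o(1)}$ imply an algorithm that uses space $o(\log^2n)$? Our construction does not compute the sets $X_B$ in small space.
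\item Can the linear combinations in Proposition~\ref{prop:lower} be replaced by a single instance?
\item Proposition~\ref{prop:program} uses cancellation. What is the criterion when all weights must be nonnegative?
\item The proof of Proposition~\ref{prop:upper} does not depend on the domain being Boolean. What replaces the condition $\FF\not\subseteq\ED$ on larger domains?
\item How small can the bundle number be when the supports are polynomially large? Is the bound in Lemma~\ref{lem:narrow} close to the least possible?
\end{enumerate}

\end{document}
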